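# Federated Majorize-Minimization: When the Parameter Space Is Not Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Majorize-Minimization (FedMM) averages surrogate functions, whereas classical federated algorithms average parameters. The known arguments for this choice show that particular parameter-space methods fail. We ask whether there is a problem on which all of them fail. We measure regret under arbitrary client participation, and consider every stochastic approximation scheme with a continuous, nondegenerate mean field on the parameter space. This class contains damped parameter averaging, natural gradient, mirror descent, Oja's rule, momentum and Adam, as well as schemes tailored to the clients. For every $d\ge2$, we construct a principal component problem with $d$ parameters in which every mixture of clients has a spectral gap, FedMM has logarithmic regret, and every scheme in the class has linear regret. For $d=1$, a logarithmic-regret scheme always exists.

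## 1. Introduction

We study the federated problem
$$
\operatorname*{argmin}_{\theta\in\mathbb R^d}\ \sum_{i=1}^n\mu_i f_i(\theta),\qquad f_i(\theta):=\mathbb E_{Z\sim\pi_i}[\ell(Z,\theta)],
\tag{1}
$$
where client $i$ holds the distribution $\pi_i$ and $\mu$ is a probability vector. Dieuleveut et al. (2025) assume that each $f_i$ has tangent majorizers of the form
$$
U_s(\theta):=\psi(\theta)-\langle s,\phi(\theta)\rangle
$$
up to a constant. The vector $s$ lies in a convex set $\mathcal S\subset\mathbb R^q$, and $U_s$ has a unique minimizer $\mathsf T(s)$. Their algorithm, FedMM, averages the vectors $s$ over clients and rounds and then applies $\mathsf T$. Its state is therefore a point of the $\mathcal S$-space, whose dimension may be much larger than that of the parameter space $\Theta=\mathbb R^d$.

They give two reasons for avoiding the $\Theta$-space. Applying $\mathsf T$ to a random oracle creates a bias (their Section 2.2), and averaging local minimizers can give the wrong fixed point (their Remark 1). Neither reason excludes a better method in the $\Theta$-space. Stochastic gradients are unbiased, and the example of their Remark 1 is repaired by a change of variable. This raises the question of the present paper: is there a problem on which the $\mathcal S$-space achieves something that *no* scheme in the $\Theta$-space achieves?

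When clients are sampled i.i.d., stochastic gradient descent already has the right stationary points. In practice, the available clients change over time, and regret bounds are a standard way to obtain guarantees in that case (Eichner et al., 2019). We therefore let the weights in (1) vary arbitrarily between rounds and compare algorithms by their regret. Our answer is the following.

> *Already for the leading principal component in $\mathbb R^3$, with a guaranteed spectral gap, averaging surrogates can have logarithmic regret while every nondegenerate stochastic approximation scheme on the parameter space has linear regret.*

The lower bound holds even if the scheme knows all the clients' data and receives the full surrogates at each round. What it lacks is a lasting record of past surrogates.

**Outline.** Section 2 gives the setting and the regret of FedMM. Section 3 defines $\Theta$-space schemes, and Section 4 reviews related works. Section 5 states the results. All proofs are in the appendix.

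**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $(e_k)$ for the canonical basis, and $\Delta_n$ for the probability simplex. $B(\theta,r)$ is the closed ball of center $\theta$ and radius $r$. Smooth means $\mathcal C^\infty$.

## 2. Linearly Parameterized Surrogates under Arbitrary Participation

We work in the simplest case of the framework, which is also that of the remark cited above. Local expectations are exact, and each objective is its own surrogate: $f_i=U_{s_i}$ up to a constant. Let $\mathcal S$ be the convex hull of $s_1,\dots,s_n$. For $\mu\in\Delta_n$, set $s(\mu):=\sum_i\mu_is_i$, and abbreviate $U_\mu:=U_{s(\mu)}$ and $\mathsf T(\mu):=\mathsf T(s(\mu))$.

**A1.** The functions $\psi,\phi$ are smooth, $\mathsf T(\mathcal S)$ is bounded, and for some $c_0>0$,
$$
U_s(\theta)-U_s(\mathsf T(s))\ge c_0\min\{1,\|\theta-\mathsf T(s)\|^2\},\qquad s\in\mathcal S,\ \theta\in\mathbb R^d.
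\tag{2}
$$

This is a quantitative form of the uniqueness condition MM-2 of Dieuleveut et al. (2025). It does not require convex surrogates.

**Example 1 (Principal component analysis).** Let $Z\in\mathbb R^{d+1}$, $x(\theta):=(1,\theta)$, and
$$
\ell(Z,\theta):=\min_{h\in\mathbb R}\|Z-h\,x(\theta)\|^2.
$$
This is matrix factorization with one atom. Here $s_i=\mathbb E_{\pi_i}[ZZ^\top]$, $\phi=xx^\top/\|x\|^2$, and $\psi$ is constant.

Suppose that every $s\in\mathcal S$ has a simple top eigenvalue, with an eigenvector whose first coordinate is nonzero. By compactness, $\mathsf T$ is bounded and the spectral gap is at least some $g>0$. Bounding the squared sine of the angle between $x(\theta)$ and $x(\mathsf T(s))$ from below gives
$$
U_s(\theta)-U_s(\mathsf T(s))\ge \frac{g\,\|\theta-\mathsf T(s)\|^2}{(1+\|\theta\|^2)(1+\|\mathsf T(s)\|^2)},
$$
so A1 holds.

### 2.1 Participation and regret

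At round $t$, the server publishes $\theta_t$, and then the weights $\mu_t\in\Delta_n$ are revealed. A *participation rule* chooses $\mu_t$ as a function of $\theta_1,\dots,\theta_t$. Against a deterministic algorithm, this amounts to a sequence fixed in advance. The regret is
$$
R_N:=\sum_{t=1}^NU_{\mu_t}(\theta_t)-\min_\theta\sum_{t=1}^NU_{\mu_t}(\theta).
$$
An algorithm *has linear regret* if there are $c>0$ and a participation rule such that $\limsup_NR_N/N\ge c$ almost surely.

### 2.2 The regret of FedMM

Without compression or control variates, FedMM starts from $\hat S_1\in\mathcal S$ and reads
$$
\theta_t=\mathsf T(\hat S_t),\qquad \hat S_{t+1}=\hat S_t+\gamma_t\big(s(\mu_t)-\hat S_t\big).
\tag{3}
$$

**Proposition 1.** *Assume A1, and let $\gamma_t\in(0,1]$ be non-increasing. There is a constant $C$ such that, for all weights, (3) satisfies $R_N\le C(\gamma_N^{-1}+\sum_{t\le N}\gamma_t)$. If $\gamma_t=1/t$, then $R_N\le C(1+\log N)$.*

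This is the classical analysis of follow-the-leader (Hannan, 1957; Huang et al., 2017). We recall it in Appendix A.

## 3. What Is a Scheme in the $\Theta$-space?

We describe the competitors of (3) by their mean field, without prescribing an update formula. A possibly randomized algorithm is a *$\Theta$-space scheme* on an open set $O\subset\mathbb R^d$ if it satisfies two conditions.

**PS-1.** There are non-increasing step sizes $\gamma_t\to0$ with $\sum_t\gamma_t=\infty$, and a continuous map $V:O\times\Delta_n\to\mathbb R^d$, such that for every participation rule and every compact $K\subset O$, almost surely,
$$
\mathcal E_t(K):=\sup_{t'}\Big\|\theta_{t'}-\theta_t-\sum_{u=t}^{t'-1}\gamma_uV(\theta_u,\mu_u)\Big\|\longrightarrow0 .
$$
The supremum is over the $t'>t$ with $\sum_{u=t}^{t'-1}\gamma_u\le1$, $\mu_t=\dots=\mu_{t'-1}$ and $\theta_t,\dots,\theta_{t'-1}\in K$. It is zero if there is no such $t'$.

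**PS-2.** For every $\mu$, the zeros of $V(\cdot,\mu)$ do not accumulate at $\mathsf T(\mu)$.

PS-1 is the usual condition of the ODE method (Kushner and Clark, 1978), imposed only while the weights are frozen. The algorithm is unrestricted outside $O$. PS-2 ensures that $\gamma_t$ is the time scale on which the algorithm really moves. It cannot be omitted: FedMM with steps $1/t$ satisfies PS-1 with $\gamma_t=t^{-1/2}$ and $V\equiv0$.

**Parameter aggregation.** Averaging local minimizers with a server step $\gamma_t$ gives $V=\sum_i\mu_i\mathsf T(s_i)-\theta$. Aggregating surrogates within each round, but parameters across rounds, gives $V=\mathsf T(\mu)-\theta$.

**Gradient methods.** Gradient descent in any smooth coordinates, natural gradient, mirror descent and Oja's rule (Oja, 1982) have $V=-P(\theta)\nabla U_\mu(\theta)$ with $P$ invertible. So does FedAvg with a fixed number of local steps of size $\gamma_t$. If $\sum_t\gamma_t^2<\infty$, conditionally centered gradient noise of bounded variance may be added to a recursion $\theta_{t+1}=\theta_t+\gamma_tV(\theta_t,\mu_t)$ without affecting PS-1.

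**Short-term memory.** Suppose the gradients are bounded, as in Example 1. A buffer with a fixed forgetting factor then contributes only $O(\gamma_t)$ to $\mathcal E_t(K)$. Thus momentum, and Adam with a positive constant in its denominator, are $\Theta$-space schemes.

## 4. Related Works

**Limits of parameter averaging.** Liu and Ihler (2014) show that combining local maximum likelihood estimators in one round loses an amount governed by statistical curvature. That loss is of second order in the sample size. Yuan et al. (2021) show that averaging parameters can destroy sparsity. Like the remark of Dieuleveut et al. (2025), these results leave room for other iterative schemes in the $\Theta$-space.

**Convex and hidden convex losses.** For convex losses, gradient descent has sublinear regret (Zinkevich, 2003), and logarithmic regret under strong convexity (Hazan et al., 2007). Ghai et al. (2022) obtain sublinear regret for gradient descent on losses that become convex after a compatible change of variable.

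The closest lower bound we know is that of Barakat et al. (2026, Theorem 2). Without compatibility, they force projected gradient descent around a loop with nonzero circulation and obtain linear regret. Their losses are linear in the hidden variable, so gradient descent in that variable still succeeds. We also use loops, but we construct one family of losses that defeats all coordinates, all preconditioners and all nonlinear aggregation rules at once.

**Online PCA.** The algorithm of Warmuth and Kuzmin (2008) stores a matrix and randomizes. Garber (2019) proves regret bounds for gradient ascent on the sphere under an adversarially perturbed spiked model. Without a spectral gap, every deterministic algorithm has linear regret, FedMM included. Our lower bound holds in a regime where the deterministic recursion (3) has logarithmic regret.

## 5. Theoretical Analysis and Open Problems

We first show that only preconditioned gradient methods can avoid linear regret. Call $\theta$ *regular* if $0$ is interior to $\{\nabla U_\mu(\theta):\mu\in\Delta_n\}$, and $\nabla U_\mu(\theta)=0$ implies $\mathsf T(\mu)=\theta$.

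**Proposition 2.** *Assume A1 and PS-1, and let $\theta^\circ\in O$ be regular. Either the algorithm has linear regret, or there is a matrix $P(\theta^\circ)$ such that*
$$
V(\theta^\circ,\mu)=-P(\theta^\circ)\nabla U_\mu(\theta^\circ)\qquad\text{for all }\mu\in\Delta_n.
\tag{4}
$$

This is a dynamical analogue of Osband's principle in elicitation theory (see Fissler and Ziegel, 2016), and its last step uses the same linear algebra. For instance, once a regular point exists, the scheme $V=\mathsf T(\mu)-\theta$ has linear regret unless $\mathsf T$ is affine on $\mathcal S$.

Our main result shows that the remaining candidates can all fail too.

**Theorem 1.**

*(A) Case $d=1$. Under A1, there is a $\Theta$-space scheme on a neighborhood of $\mathsf T(\mathcal S)$ with $R_N=O(\log N)$ for all weights.*

*(B) Case $d\ge2$. There are finitely many positive definite matrices $s_1,\dots,s_n$ of size $d+1$ such that, in Example 1:*

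1. *every mixture of the $s_i$ has a simple top eigenvalue and A1 holds, so FedMM with $\gamma_t=1/t$ has $R_N=O(\log N)$ for all weights;*
2. *the origin is interior to $\mathsf T(\mathcal S)$, and every $\Theta$-space scheme on a neighborhood of the origin has linear regret.*

*(Order of the quantifiers).* The clients are fixed first. The mean field, the step sizes and the initial point may all depend on them. The conclusion also survives small perturbations of the matrices.

*(Source of the failure).* Saddle points play no role. The proof takes place in a small ball where every critical point of every mixture is its global minimizer.

*(Idea of the proof).* By (4), the weights can steer the iterate along any small loop, and the required gradients depend only on the loop. Many mixtures have the same gradient, and we select the one that is most favorable to a comparator $\theta_\star$.

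The first-order part of the resulting regret is *affine* in $\theta_\star$, whatever $P$ is. We design the clients so that the second-order part is uniformly far from affine. The two parts cannot cancel for every comparator, and reversing the loop changes the sign of their sum. FedMM escapes this argument because its preconditioner is the inverse Hessian of $U_{\hat S_t}$, which records the mixtures that were selected.

**What remains open.**

- The constant in the linear regret depends on the scheme. We have not optimized the number of clients or the spectral gap.
- The participation rule is chosen against the scheme. We claim nothing about i.i.d. participation.
- PS-1 excludes auxiliary variables that evolve as slowly as $\theta_t$. The theorem shows that some such memory is needed, and FedMM shows that a state of dimension $q$ suffices. We do not determine the smallest sufficient state.

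## 6. Conclusion

Under arbitrary participation, working in the surrogate space gives a guarantee that no coordinate change, preconditioner or aggregation rule can restore to a $\Theta$-space scheme. The separation appears as soon as there are two parameters, and it occurs in the simplest matrix factorization problem.

## Appendix A. Proof of Proposition 1

Adding (2) for $s$ and for $s'$ gives
$$
2c_0\min\{1,\|\mathsf T(s')-\mathsf T(s)\|^2\}\le\langle s'-s,\phi(\mathsf T(s'))-\phi(\mathsf T(s))\rangle .
$$
Since $\mathsf T$ is bounded and $\phi$ is smooth, $\mathsf T$ is Lipschitz. Hence
$$
U_{s'}(\mathsf T(s))-U_{s'}(\mathsf T(s'))\le\langle s'-s,\phi(\mathsf T(s'))-\phi(\mathsf T(s))\rangle\le C\|s'-s\|^2 .
$$

The minimum in $R_N$ is attained at some $\theta_\star\in\mathsf T(\mathcal S)$. Set
$$
r_t:=U_{\mu_t}(\theta_t)-U_{\mu_t}(\theta_\star),\qquad D_t:=U_{\hat S_t}(\theta_\star)-U_{\hat S_t}(\theta_t)\in[0,C].
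$$
Because $U_s$ is affine in $s$, we have $D_{t+1}\le(1-\gamma_t)D_t-\gamma_tr_t+C\gamma_t^2$. Divide by $\gamma_t$ and sum, with $\gamma_0^{-1}:=0$:
$$
R_N\le\sum_{t=1}^N(\gamma_t^{-1}-\gamma_{t-1}^{-1}-1)D_t+C\sum_{t=1}^N\gamma_t .
$$
The first sum is at most $C/\gamma_N$, and it vanishes when $\gamma_t=1/t$. ∎

## Appendix B. Proofs of Proposition 2 and Theorem 1

### B.1 Outline and notations

For a comparator $\theta_\star$, define $r_t$ as above, so that $R_N\ge\sum_{t\le N}r_t$. The *gain* of a set of rounds is $\sum\gamma_tr_t$, and its *duration* is $\sum\gamma_t$. By Lemma 4, linear regret follows if the ratio of gain to duration eventually exceeds a positive constant.

Given $h>0$, a *block* is a run of rounds with constant weights, stopped as soon as its duration reaches $h$. By Lemma 3, late blocks behave like Euler steps of size $h$.

We prove Proposition 2 in B.2, construct the clients in B.3, and prove Theorem 1 in B.4 and B.5. Lemmas 3 and 4 are in B.6.

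### B.2 Proof of Proposition 2

Assume that the algorithm does not have linear regret. We claim that, for finitely many weights $\mu^j$ and coefficients $c_j>0$,
$$
\sum_jc_j\nabla U_{\mu^j}(\theta^\circ)=0\quad\Longrightarrow\quad\sum_jc_jV(\theta^\circ,\mu^j)=0.
\tag{5}
$$

Suppose that (5) fails. Normalize $\sum_jc_j=1$, and set
$$
\bar\mu:=\sum_jc_j\mu^j,\qquad v:=\sum_jc_jV(\theta^\circ,\mu^j)\ne0,\qquad E:=U_{\bar\mu}-U_{\bar\mu}(\theta^\circ).
$$
By regularity, $\mathsf T(\bar\mu)=\theta^\circ$, so $E\ge0$. Choose $r\le1$ such that $K:=B(\theta^\circ,3r)\subset O$ and $\sum_jc_j\langle v,V(\cdot,\mu^j)\rangle\ge\|v\|^2/2$ on $K$. By (2), $E\ge m:=c_0r^2$ outside $B(\theta^\circ,r)$.

Let $C$ be the constant of Lemma 3 for $K$, and set $\alpha:=m/(5C\|v\|)$. By averaging over $j$, every $\theta\in K$ has an index $j(\theta)$ for which
$$
U_{\mu^j}(\theta)-U_{\mu^j}(\theta^\circ)+\alpha\langle v,V(\theta,\mu^j)\rangle\ge E(\theta)+\alpha\|v\|^2/2 .
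$$

The participation rule plays $\bar\mu$ until the iterate enters $B(\theta^\circ,r)$. It then starts an *excursion*: it plays blocks, using $\mu^{j(\theta)}$ for a block that starts at $\theta$, until a block ends outside $K$. It then repeats.

Take $\theta_\star=\theta^\circ$. Apply Lemma 3 with $\eta(1+\alpha\|v\|)\le\alpha\|v\|^2/4$, and with $h$ small enough that also $Ch\le r$. A late block from $\theta$ to $\theta'$ has gain at least
$$
hE(\theta)+h\alpha\|v\|^2/4-\alpha\langle v,\theta'-\theta\rangle .
\tag{6}
$$

Over a late completed excursion, the last terms of (6) telescope and cost at most $5r\alpha\|v\|=mr/C$. Each block moves the iterate by at most $Ch\le r$, so at least $r/(Ch)$ blocks of the excursion start outside $B(\theta^\circ,r)$. The first terms of (6) therefore sum to at least $mr/C$. As a block has duration at most $2h$, the excursion gains at least $\alpha\|v\|^2/8$ per unit of duration.

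An unfinished excursion satisfies the same bound up to a bounded additive term. Between excursions, $r_t\ge m$. Lemma 4 now gives linear regret, a contradiction. This proves (5).

For any $\mu$, regularity provides $\mu'$ and $a>0$ with $\nabla U_{\mu'}(\theta^\circ)=-a\nabla U_\mu(\theta^\circ)$. Then (5) gives $V(\theta^\circ,\mu')=-aV(\theta^\circ,\mu)$. Using this substitution for the negative coefficients, we see that (5) holds for $c_j$ of either sign. Hence $\nabla U_\mu(\theta^\circ)\mapsto-V(\theta^\circ,\mu)$ is well defined and extends to a linear map. ∎

### B.3 Construction of the clients

Let $d\ge2$. Choose nonzero smooth even functions $\sigma_1,\dots,\sigma_d$ from the unit sphere to $[0,1]$, with pairwise disjoint supports. Extend them to $\mathbb R^d$ homogeneously of degree two.

The map $\sigma=(\sigma_1,\dots,\sigma_d)$ is $\mathcal C^1$ with a Lipschitz Jacobian, and $\|\sigma(w)\|\le\|w\|^2$. The sphere is connected, so the supports do not cover it. Thus $\sigma$ vanishes on an open set.

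For $i<j$, let $\zeta_{ij}(\omega):=e_i\cos\omega+e_j\sin\omega$. For a $d\times d$ matrix $G$ and $a\in\mathbb R^d$, define
$$
I^G_{ij}(a):=\int_0^{2\pi}\big\langle\sigma(\zeta_{ij}(\omega)-a),\,G\zeta_{ij}'(\omega)\big\rangle\,d\omega .
$$

**Lemma 1.** *There are $R>0$ and $\kappa\in(0,1]$ such that, for every $G$, some pair $i<j$ satisfies*
$$
\max_{\|a\|\le R}|I^G_{ij}(a)-A(a)|\ge\kappa\|G\|\qquad\text{for every affine function }A.
$$

*Proof.* Suppose first that all the $I^G_{ij}$ are affine on $\mathbb R^d$. By Green's formula, $I^G_{ij}(a)$ is the integral of $c_{ij}(\cdot-a)$ over the unit disc of the $(i,j)$-plane, where
$$
c_{ij}:=\sum_k\big(G_{kj}\,\partial_i\sigma_k-G_{ki}\,\partial_j\sigma_k\big).
$$
This function is continuous and homogeneous of degree one, so $I^G_{ij}(-ta)/t\to\pi c_{ij}(a)$ as $t\to\infty$. Hence $c_{ij}$ is linear. It vanishes on an open set, so it is zero.

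Away from the origin, the summands of $c_{ij}$ have disjoint supports, so each of them is zero. If the $k$-th row $g_k$ of $G$ were nonzero, $\nabla\sigma_k$ would be everywhere parallel to $g_k$. Then $\sigma_k$ would be a function of $\langle g_k,\cdot\rangle$. Being even and homogeneous of degree two, it would be a multiple of $\langle g_k,\cdot\rangle^2$. This is impossible for a nonzero function that vanishes on an open set. Therefore $G=0$.

The matrices $G$ for which all the $I^G_{ij}$ are affine on $B(0,R)$ form a subspace that decreases with $R$. These subspaces have intersection $\{0\}$, so one of them is $\{0\}$. For that $R$, the map
$$
G\mapsto\max_{i<j}\ \inf_A\ \max_{\|a\|\le R}|I^G_{ij}(a)-A(a)|
$$
is a norm, and all norms in finite dimension are equivalent. ∎

Set $\varepsilon:=\kappa/(64\pi(1+R)^2)$. For a unit vector $u$ and $\|b\|\le d$, define
$$
H(b,u):=\varepsilon I-\tfrac12\nabla^2\langle b,\sigma\rangle(u)+M(I-uu^\top).
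$$
This matrix is affine in $b$. By Euler's identity, the quadratic form with matrix $\frac12\nabla^2\langle b,\sigma\rangle(u)$ has the same value and gradient as $\langle b,\sigma\rangle$ at $\pm u$. Their difference at a unit vector $w$ is therefore $O(1-\langle u,w\rangle^2)$, uniformly in $b$ and $u$. We can thus fix $M$ so large that
$$
w^\top H(b,u)w+\langle b,\sigma(w)\rangle\ge\varepsilon\|w\|^2\quad\text{for all }w,\text{ with equality at }w=u.
\tag{7}
$$
By uniform continuity, there is a finite set $\mathcal U$ of unit vectors such that each $w$ has some $u\in\mathcal U$ with
$$
w^\top H(b,u)w+\langle b,\sigma(w)\rangle\le2\varepsilon\|w\|^2\quad\text{for all }\|b\|\le1.
\tag{8}
$$

There is one client for each pair $(b_i,u_i)\in\{\pm d\,e_1,\dots,\pm d\,e_d\}\times\mathcal U$. Set $H_i:=H(b_i,u_i)$, $\lambda:=\varepsilon/(2\max_i\|H_i\|)$, and
$$
Q_i:=\frac12\begin{pmatrix}0&b_i^\top\\ b_i&\lambda H_i\end{pmatrix},\qquad s_i:=\big(1+\max_j\|Q_j\|\big)I-Q_i\succ0 .
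$$
Write $b_\mu,H_\mu,Q_\mu$ for the $\mu$-averages. With a suitable choice of the constant $\psi$ in Example 1,
$$
U_\mu(\theta)=\frac{x(\theta)^\top Q_\mu x(\theta)}{\|x(\theta)\|^2}=\frac{\langle b_\mu,\theta\rangle+\frac\lambda2\theta^\top H_\mu\theta}{1+\|\theta\|^2}.
$$
In particular, $\nabla U_\mu(0)=b_\mu$ and $\nabla^2U_\mu(0)=\lambda H_\mu$.

**Lemma 2.** *These clients satisfy the spectral condition of Example 1, and hence A1. Moreover, for all small $\rho>0$:*

*(i) For all $\theta,\theta_\star\in B(0,\rho)$ and $\|p\|\le1/2$, some $\mu\in\Delta_n$ satisfies $\nabla U_\mu(\theta)=p$ and $U_\mu(\theta)-U_\mu(\theta_\star)\ge L(p,\theta-\theta_\star)$, where*
$$
L(p,w):=\big\langle p,\,w+\tfrac\lambda2\sigma(w)\big\rangle-2\lambda\varepsilon\|w\|^2 .
$$

*(ii) Every point of $B(0,\rho)$ is regular.*

*Proof.* Averaging (7) gives $H_\mu\succeq(\varepsilon-\|b_\mu\|)I$. Let $\beta_\mu$ be the smallest eigenvalue of $\lambda H_\mu/2$, and note that $\|\lambda H_\mu/2\|\le\varepsilon/4$. If $\|b_\mu\|<\varepsilon$, then $U_\mu(0)=0<\beta_\mu$. Otherwise,
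$$
U_\mu(-b_\mu/\|b_\mu\|)\le-\varepsilon/2+\varepsilon/8<\beta_\mu .
$$
In both cases, the smallest eigenvalue of $Q_\mu$ is below $\beta_\mu$, so its eigenvectors have a nonzero first coordinate. By interlacing, all the other eigenvalues are at least $\beta_\mu$. This proves the spectral condition.

*(i)* Let $w:=\theta-\theta_\star$, and choose $u$ as in (8). For $\|b\|\le1$, give the weight $(1\pm\langle b,e_k\rangle)/(2d)$ to the client $(\pm d\,e_k,u)$. These weights $\mu$ satisfy $b_\mu=b$ and $H_\mu=H(b,u)$.

The map $b\mapsto\nabla U_\mu(\theta)$ is affine and tends to the identity as $\theta\to0$. For small $\rho$, it therefore takes the value $p$ at some $b$ with $\|b-p\|\le\varepsilon$. For small $\rho$, we also have $\|\nabla^2U_\mu-\lambda H_\mu\|\le\lambda\varepsilon$ on $B(0,\rho)$. Taylor's formula and (8) give
$$
U_\mu(\theta)-U_\mu(\theta_\star)\ge\langle p,w\rangle-\tfrac\lambda2\big(w^\top H_\mu w+\varepsilon\|w\|^2\big)\ge L(p,w).
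$$

*(ii)* By (i), the gradients at $\theta$ cover $B(0,1/2)$. Suppose that $\nabla U_\mu(\theta)=0$. For small $\rho$, this forces $\|b_\mu\|\le\varepsilon/2$, and so $\beta_\mu\ge\lambda\varepsilon/4>U_\mu(\theta)$. The vector $x(\theta)$ is an eigenvector of $Q_\mu$ with eigenvalue $U_\mu(\theta)<\beta_\mu$. This eigenvalue must be the smallest, so $\theta=\mathsf T(\mu)$. ∎

The same estimates hold after a sufficiently small perturbation of the $s_i$. The rest of the proof uses the clients only through Lemma 2.

### B.4 Proof of Theorem 1 in the case $d\ge2$

Item 1 follows from Lemma 2 and Proposition 1, and Lemma 2(ii) gives $B(0,\rho)\subset\mathsf T(\mathcal S)$.

Consider a scheme on $O\ni0$, and take $\rho$ so small that $B(0,\rho)\subset O$. By Proposition 2, we may assume that (4) holds throughout $B(0,\rho)$. The map $P$ is continuous, because it is determined locally by $d$ clients with linearly independent gradients.

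**Step 1: $P$ is invertible somewhere.** Let $\theta^\circ$ maximize the rank of $P$ in the interior of $B(0,\rho)$, and choose $\mu^\circ$ with $\mathsf T(\mu^\circ)=\theta^\circ$. The rank is constant near $\theta^\circ$. If it is less than $d$, there is a continuous unit vector field $k(\theta)\in\ker P(\theta)$ near $\theta^\circ$.

By (2), $\nabla U_{\mu^\circ}$ is a local diffeomorphism at $\theta^\circ$. For small $t>0$, the map $\theta\mapsto(\nabla U_{\mu^\circ})^{-1}(t\,k(\theta))$ sends a small ball around $\theta^\circ$ into itself. By Brouwer's theorem, it has a fixed point. These fixed points are zeros of $V(\cdot,\mu^\circ)$, differ from $\theta^\circ$, and tend to $\theta^\circ$ as $t\to0$. This contradicts PS-2.

Hence $G:=P^{-1}$ exists and is continuous near $\theta^\circ$. Set $G^\circ:=G(\theta^\circ)$ and $\nu:=1/(4\|G^\circ\|)$.

**Step 2: a loop with positive gain.** Let $\zeta=\zeta_{ij}$ be the circle given by Lemma 1 for $G^\circ$. For small $r>0$, a sign $\varsigma=\pm1$ and $\|a\|\le R$, define
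$$
y(\tau):=\theta^\circ+r\zeta(\varsigma\nu\tau/r),\qquad p(\tau):=-G(y(\tau))\,y'(\tau),\qquad\theta_\star:=\theta^\circ+ra .
$$
The loop $y$ has speed $\nu$, and $p$ is the gradient that makes the mean field follow it. Let $\bar L$ be the average of $L(p,y-\theta_\star)$ over one period. By the homogeneity of $\sigma$ and the continuity of $G$,
$$
\bar L\ge-\varsigma\,\frac{\nu\lambda r^2}{4\pi}\Big(I^{G^\circ}_{ij}(a)-A_r(a)\Big)-2\lambda\varepsilon r^2(1+R)^2-o(r^2)
$$
as $r\to0$, uniformly in $a$ and $\varsigma$, where
$$
A_r(a):=-\frac{2}{\lambda r}\int_0^{2\pi}\big\langle G(\theta^\circ+r\zeta(\omega))\,\zeta'(\omega),\ \zeta(\omega)-a\big\rangle\,d\omega .
$$
We have no control on the size of $A_r$, but it is affine in $a$. By Lemma 1, for each $r$ we can therefore choose $a$ and $\varsigma$ so that
$$
\bar L\ge\lambda r^2\Big(\frac{\kappa}{16\pi}-\frac{\kappa}{32\pi}\Big)-o(r^2).
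$$
Fix $r\le1$ so small that $\bar L>0$, that $B(\theta^\circ,(R+2)r)\subset B(0,\rho)$, and that $\|G\|\le\frac32\|G^\circ\|$ on $K:=B(\theta^\circ,2r)$.

**Step 3: steering the algorithm along the loop.** Take a small $\eta\le\nu/3$, and then a small $h$ as in Lemma 3, with $\eta h\le r$.

The participation rule first plays $\mu^\circ$ until the iterate enters $B(\theta^\circ,r)$. Let $z$ be the curve of speed $\nu$ that runs straight from the entry point to $y(0)$ and then follows $y$. The rule now plays blocks $k=0,1,\dots$, whose starting points we denote by $\theta^{(k)}$. As long as
$$
\|\theta^{(k)}-z(kh)\|\le\eta h,
\tag{9}
$$
it sets
$$
v_k:=\frac{z((k+1)h)-\theta^{(k)}}h,\qquad p_k:=-G(\theta^{(k)})\,v_k .
$$
Then $\theta^{(k)}\in K$ and $\|p_k\|\le\frac32\|G^\circ\|(\nu+\eta)\le\frac12$. The block uses the weights $\mu$ given by Lemma 2(i) for $(\theta^{(k)},\theta_\star,p_k)$. If (9) fails, the rule restarts from the waiting phase.

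By (4), $V(\theta^{(k)},\mu)=v_k$. Lemma 3 then shows that every late block preserves (9). So there are almost surely finitely many restarts, and one of two cases occurs.

In the first case, the last waiting phase never ends. By (2), the regret against $\theta^\circ$ then grows by at least $c_0r^2$ per round.

In the second case, (9) holds from some time on, and each late block gains at least
$$
h\big(L(p_k,\theta^{(k)}-\theta_\star)-\eta\big).
$$
Once $z$ has reached the loop, $\theta^{(k)}=z(kh)+O(\eta h)$ and $v_k=z'(kh)+O(\eta+h)$. Up to an error per unit of duration that tends to zero with $\eta$ and $h$, these lower bounds thus form Riemann sums of the continuous periodic function $L(p,y-\theta_\star)$. For $\eta$ and $h$ small enough, the long-run gain per block is at least $h\bar L/2$. Since each late block has duration at most $2h$, Lemma 4 gives $\limsup_NR_N/N\ge\bar L/5$.

In both cases, $\limsup_NR_N/N\ge\min\{c_0r^2,\bar L/5\}$. ∎

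### B.5 Proof of Theorem 1 in the case $d=1$

The set $J:=\mathsf T(\mathcal S)$ is a compact interval. Let $\theta=\mathsf T(s_0)\in J$, and suppose that $U_s'(\theta)=0$ for some $s\in\mathcal S$. Then $\theta$ is critical along the whole segment $[s_0,s]$. The part of this segment where $\mathsf T=\theta$ is closed, because $\mathsf T$ is continuous. It is also open, because (2) makes minimizers nondegenerate and hence locally unique critical points. Thus $\mathsf T(s)=\theta$ and $U_s''(\theta)>0$.

By compactness, the implication $U_s'(\theta)=0\Rightarrow U_s''(\theta)>0$ extends to a compact interval $J'$ containing $J$ in its interior. For $\theta\in J'$, the compact convex set $\{(U_s'(\theta),U_s''(\theta)):s\in\mathcal S\}$ therefore misses the half-line $\{0\}\times(-\infty,0]$.

Strict separation gives $a_1\in\mathbb R$ and $a_2\ge0$ with $a_1U_s'(\theta)+a_2U_s''(\theta)>0$ for all $s$. By compactness, we may take $a_2>0$. A partition of unity then gives a smooth function $\Gamma$ with $U_s''-\Gamma U_s'>0$ on $J'$ for all $s$.

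Let $\chi$ solve $\chi''=\Gamma\chi'$ with $\chi'>0$. The second derivative of $U_s\circ\chi^{-1}$ at $\chi(\theta)$ is $(U_s''-\Gamma U_s')(\theta)/\chi'(\theta)^2$. These functions are thus $m$-strongly convex on $\chi(J')$ for a common $m>0$, with bounded gradients.

For such losses, projected gradient descent with steps $1/(mt)$ has regret $O(\log N)$ (Hazan et al., 2007, Theorem 1), and the best comparator lies in $J$. In the variable $\theta$, this algorithm satisfies PS-1 and PS-2 on the interior of $J'$, with $\gamma_t=1/t$ and $V=-U_\mu'/(m\chi'^2)$. ∎

### B.6 Technical lemmas

**Lemma 3.** *Assume PS-1, and let $K\subset O$ be compact. There is $C>0$ such that the following holds for every $\theta_\star$, every $\eta>0$ and all sufficiently small $h$. Almost surely, every sufficiently late block with weights $\mu$ that starts at $\theta\in K$ has duration at most $2h$, has gain at least $h(U_\mu(\theta)-U_\mu(\theta_\star)-\eta)$, and ends at a point $\theta'$ with*
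$$
\|\theta'-\theta\|\le Ch,\qquad\|\theta'-\theta-hV(\theta,\mu)\|\le\eta h .
$$

*Proof.* Let $K'\subset O$ be a compact neighborhood of $K$, and set $C:=1+2\max_{K'\times\Delta_n}\|V\|$. Take $h\le1/2$ so small that $K'$ contains the $Ch$-neighborhood of $K$. Almost surely, $\gamma_t+\mathcal E_t(K')\le h^2$ for all large $t$.

A block starting at such a time has duration in $[h,h+h^2]$. By induction on its rounds, PS-1 keeps all its iterates within $Ch$ of $\theta$. The remaining claims follow from the uniform continuity of $V$ and $U$ on $K'\times\Delta_n$. ∎

**Lemma 4.** *Let $\gamma_t>0$ be non-increasing, with $\sum_t\gamma_t=\infty$. If*
$$
\liminf_N\frac{\sum_{t\le N}\gamma_tr_t}{\sum_{t\le N}\gamma_t}>c,
$$
*then $\sum_{t\le N}r_t\ge cN$ for infinitely many $N$.*

*Proof.* The sums $F_N:=\sum_{t\le N}\gamma_t(r_t-c)$ tend to infinity, so $F_N=\max_{0\le t\le N}F_t$ for infinitely many $N$. For such $N$, summation by parts with $\gamma_0^{-1}:=0$ gives
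$$
\sum_{t\le N}(r_t-c)=\sum_{t\le N}(\gamma_t^{-1}-\gamma_{t-1}^{-1})(F_N-F_{t-1})\ge0 .\qquad∎
$$
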